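# SCFL: Staleness-Clock Federated Learning Is Minimax Optimal up to Constants for Smooth Convex Losses With Exact Gradients and Unknown Time-Varying Speeds

Claude

*Autonomous unpublished manuscript*

***Abstract*— The work nodes of a Federated Learning (FL) system answer at different speeds, and these speeds change without warning. For every pattern of response times, we determine the smallest worst-case loss attainable within a time budget, up to a universal constant. The local losses are convex with known smoothness constants, gradients are exact, response times do not depend on the data, and the dimension is unrestricted. No similarity between the nodes is assumed. We propose a "*Staleness-Clock FL*" (SCFL) scheme that keeps the smoothness-weighted mean square of the gradient staleness constant on a virtual clock. Its excess loss is $O(R^2/S^2)$, where $S$ is the clock reading and $R$ bounds the initial distance to a minimizer. SCFL knows neither the speeds, nor the budget, nor $R$. A matching lower bound holds for randomized schemes that know all future response times. If no node carries more than two thirds of the total smoothness, it holds even when additional local iterations are free. With a known strongly convex regularizer, SCFL attains the optimal linear rate for every pattern, up to universal constants in the exponent.**

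***Index Terms*— Federated learning, heterogeneous systems, asynchronous optimization, acceleration, time budget, lower bounds.**

## I. Introduction

In Federated Learning (FL), a parameter server trains a model on data that stay at the work nodes [1]. Edge devices differ in hardware, share their processors with other tasks, and lose their connections. A server that waits for every node therefore runs at the pace of whichever node is currently slowest.

Cheng, Luo, Xiong and Wu [2] posed this as a time-budget problem. Each node has its own smoothness constant and its own computation time, which is unknown and varies between rounds. The goal is the smallest loss at the deadline. Their AAFL scheme estimates these quantities during training and selects the numbers of local iterations by minimizing an upper bound. Two questions lie behind this approach. What is the smallest loss that any scheme can guarantee for a given pattern of speeds? How much is lost because the pattern cannot be predicted?

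We answer both questions for smooth convex losses with exact gradients, without assuming that the nodes have similar data. The main contributions are as follows:

- We propose Staleness-Clock FL (SCFL), an accelerated asynchronous scheme that needs only the smoothness constants and the regularization weight. It allows unbounded delays and nodes that leave after their first answer. Its loss is bounded in terms of a virtual clock that the server computes online (Theorem 1).
- We prove a matching high-dimensional lower bound separately for every pattern of response times (Theorem 2). It covers randomized schemes that know the whole pattern. It also covers free local iterations, provided that no node carries more than two thirds of the total smoothness. In this setting, forecasts and local iterations can improve the worst-case loss only by a constant factor. With a strongly convex regularizer, they can improve only the constants in the exponent.
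- We give a variational formula for the optimal convex loss and evaluate it for constant speeds, moving stragglers, random delays and outages. With $N$ nodes, it can be of order $N$ times smaller than the loss of synchronous accelerated training.

Table I lists the main notations. Section II discusses earlier work, and Section III defines the model. Section IV presents SCFL and the main theorems. Section V evaluates the bounds, and Section VI concludes.

TABLE I
SUMMARY OF MAIN NOTATIONS

| | |
|---|---|
| $f_i$, $L_i$ | Weighted loss of node $i$ and its smoothness constant |
| $L$, $\mu$ | Sum of the $L_i$, and regularization weight |
| $I_{i,k}$ | Time interval of job $k$ at node $i$ |
| $T$, $T_n$, $K$ | Time budget, time of event $n$, and number of events |
| $s_n$, $S$ | Clock reading at event $n$, and final reading $s_K$ |
| $\kappa_i(n)$ | Index of the model behind the newest gradient of node $i$ |
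| $\sigma_{i,n}$ | Staleness $s_n-s_{\kappa_i(n)}$ |
| $J$ | Cubic cost of the response pattern, defined in (9) |

## II. Related Work

Adaptive control of local iterations under a resource budget was developed in [3] and extended to node-specific counts in [2]. Other schemes modify the local iterations with a proximal term [4] or a control variate [5]. With exact gradients, all of these belong to the class of competitors defined in Section III-C.

Asynchronous methods avoid waiting. Delay-tolerant proximal methods [6], [7] converge under very general delays, with unaccelerated rates governed by how often all nodes refresh their information. Asynchronous SGD admits bounds in terms of average delays [8]. Momentum with delayed gradients is studied in [9], and the effect of local delays in gossip networks in [10].

The closest results on optimal time are those of Tyurin and Richtárik for fixed speeds [11], and of Tyurin for arbitrarily varying speeds [12]. They allow stochastic gradients, which we do not. Their lower bounds for heterogeneous data constrain only the smoothness of the global loss. The entire hard function can then be placed at the slowest node, and synchronous acceleration is optimal in the noiseless convex case; see also [13]. A separate smoothness bound at each node, as in [2], excludes that construction and changes the answer.

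Gradient sliding uses separate smoothness constants to evaluate different summands at different frequencies. Lan and Ouyang [14] treat two summands. Kovalev and Borodich [15] treat $N$ summands, with a factor $6^N$ in the evaluation counts. These methods choose a nested schedule in advance. To our knowledge, no published result gives the optimal loss for an arbitrary pattern of response times with node-specific smoothness, or attains it online.

Our upper bound uses iterate averaging with optimistic gradient estimates [16], [17], and the treatment of delayed feedback as optimism [18]. We fill in missing gradients by their worst case, in the spirit of certainty equivalence in robust control [19] and of relaxations in online learning [20]. Our lower bound builds on Nesterov's chain [21], its division between two groups of machines [22], and hiding by dead zones and random rotations [23], [24]. The new elements are the clock, the concavity argument that it enables, and a duality argument that fits a hard chain to an arbitrary pattern.

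## III. Preliminaries and Definitions

We define the losses (Section III-A), the response times (Section III-B), and the time-budget problem (Section III-C).

### A. Loss Function

Node $i\in\{1,\dots,N\}$ holds $D_i$ of the $D$ samples and has a local loss $F_i$ with smoothness constant $\beta_i$. Put $f_i\triangleq(D_i/D)F_i$, $L_i\triangleq(D_i/D)\beta_i$ and $L\triangleq\sum_iL_i$. The global loss on $\mathbb R^d$ is

$$F(w)\triangleq\sum_{i=1}^Nf_i(w)+\frac\mu2\|w\|^2,\qquad \mu\ge0 .$$

Strongly convex local losses with known moduli take this form after their quadratic parts are subtracted. The initial model is $w_0=0$.

*Assumption 1: Each $f_i$ is convex with an $L_i$-Lipschitz gradient, where $L_i>0$. The loss $F$ has a minimizer $w^*$, with value $F^*$. Gradients are exact, and the server knows $L_1,\dots,L_N$ and $\mu$.*

Unlike [2], we assume neither Lipschitz losses nor a bounded gradient divergence.

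### B. Response Times

A model sent to node $i$ at time $t$ is answered with a gradient at time $\phi_i(t)\in(t,\infty]$. This includes communication and computation. Computation at the server takes no time.

Set $t_{i,0}=0$ and $t_{i,k+1}=\phi_i(t_{i,k})$ as long as $t_{i,k}$ is finite. The intervals $I_{i,k}\triangleq[t_{i,k},t_{i,k+1})$ are the *jobs* of node $i$ when it is never idle.

*Assumption 2: Each $\phi_i$ is nondecreasing and depends on neither the losses nor the scheme. Every bounded interval meets finitely many jobs.*

Let $T_1\triangleq\max_it_{i,1}$ be the first time at which every node has answered. Let $T_1<T_2<\cdots$ be the distinct finite end times of jobs from then on. We call them *events*, and say that event $n$ lies in a job if $T_n$ does. Let $K$ be the number of events up to the budget $T$.

Suppose that event $n$ lies in $I_{i,k}$. The newest gradient from node $i$ was then requested at time $t_{i,k-1}$. Let $\kappa_i(n)$ be the index of that event, or $0$ if $t_{i,k-1}<T_1$. Thus $\kappa_i(n)<n$, and $\kappa_i(n)$ is nondecreasing in $n$.

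### C. Problem Formulation

We compare with schemes that have more information and more freedom than ours.

*Definition 1 (Competitor): A competitor knows $T$, all $\phi_i$ and all problem constants, and may be randomized. It may send a request to any node at any time $t$, even while other requests are pending. The node evaluates $f_i$ and $\nabla f_i$ at adaptively chosen points, using this request, its earlier requests and their results. All results reach the server at time $\phi_i(t)$. At time $T$, the server outputs a model $\hat w$. A competitor is single-step if each request consists of one evaluation at a point named by the server.*

The total number of evaluations is subject to an arbitrary finite cap that does not depend on $d$ and allows at least one evaluation per job. Local iterations beyond the first cost a competitor no time. The time-budget problem is to determine

$$\mathcal E\triangleq\sup_d\ \inf_{\text{competitors}}\ \sup_{f_1,\dots,f_N}\ \mathbb E\,[F(\hat w)-F^*].\tag{1}$$

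The losses satisfy Assumption 1, together with $\|w^*\|\le R$ if $\mu=0$, and $F(0)-F^*\le\Delta$ if $\mu>0$.

We assume $T\ge T_1$ throughout. Before $T_1$, a silent node can hide the sign of a linear term, and no scheme improves on $w_0$ in the worst case.

## IV. Our Proposed SCFL Scheme

We first define the iterates and bound their loss. We then show that this bound solves (1) up to constants, and finally state the procedure.

### A. Convergence Analysis

Let $\chi(u)=u$ if $\mu=0$, and $\chi(u)=(4/\sqrt\mu)\sinh(\sqrt\mu\,u/4)$ if $\mu>0$.

*Definition 2 (Staleness Clock): Put $s_0=0$. At event $n$, let $s_n\ge s_{n-1}$ solve*

$$\sum_{i=1}^NL_i\,\chi(\sigma_{i,n})^2=1,\qquad\sigma_{i,n}\triangleq s_n-s_{\kappa_i(n)}.\tag{2}$$

*We write $S\triangleq s_K$.*

The left side of (2) is at most $1$ at $s_n=s_{n-1}$ and increases strictly to infinity. Hence $s_n$ exists and is unique, and $s_1>0$. A slow node restrains the clock only to the extent that its term contributes to the sum.

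Define

$$(A_n,M_n)\triangleq\begin{cases}(s_n^3,\ 324s_n),&\mu=0,\\ (e^{\sqrt\mu s_n/2},\ \mu e^{\sqrt\mu s_n/2}),&\mu>0,\end{cases}\qquad\alpha_n\triangleq A_n-A_{n-1}.$$

At event $n$, the server chooses a vector $z_n$ and sends

$$w_n=\frac{A_{n-1}w_{n-1}+\alpha_nz_n}{A_n}\tag{3}$$

to the nodes that have just answered. It remains to choose $z_n$.

Fix a node $i$, whose index we partly suppress. Its *marks* $0=n_0<\dots<n_q=n$ are $0$, the earlier events at which it answered, and $n$. The variable $g_j$ stands for $\nabla f_i(w_{n_j})$. If $n_j\le\kappa_i(n)$, this gradient has arrived and $g_j$ is fixed at its true value. The remaining one or two variables are *missing*. For $1\le j\le q$, put

$$W_j\triangleq A_{n_j}-A_{n_{j-1}},\qquad X_j\triangleq\sum_{n_{j-1}<m\le n_j}\alpha_mz_m,$$

$$Q_j\triangleq\frac{A_{n_{j-1}}}{2L_i}\|g_j-g_{j-1}\|^2+\frac{\theta_j}{4L_i}\|g_j-g_0\|^2 .$$

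Here $\theta_j=(s_{n_j}-s_{n_{j-1}})^3$ if $\mu=0$, and $\theta_j=0$ otherwise. Define the potential

$$\Phi_n(x,g)\triangleq\sum_i\sum_{j=1}^q\big[\langle g_j,X_j-W_jx\rangle-Q_j\big]+\frac\mu2\sum_{m=1}^n\alpha_m\|z_m\|^2-\frac{M_n}2\|x\|^2.\tag{4}$$

It is a function of a comparison model $x$ and of all missing gradients. SCFL chooses $z_n$ so that $\Phi_n$ has a stationary point with $x=z_n$. That is, it solves

$$M_nz_n=-\sum_i\sum_{j=1}^qW_jg_j,\qquad\nabla_{g_j}\sum_{l=1}^qQ_l=X_j-W_jz_n\quad\text{for every missing }g_j.\tag{5}$$

This is a linear system in $z_n$ and the missing gradients.

*Lemma 1: System (5) has a unique solution. With the resulting $z_n$, we have $\Phi_n(x,g)\le0$ for every $x$ and all values of the missing gradients.*

*Proof:* Equation (2) makes $\Phi_n$ jointly concave, so the stationary point is a maximum. At that point $x=z_n$, and the contribution of event $n$ is nonpositive. The full argument is in Appendix A. □

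*Theorem 1: Under Assumptions 1 and 2, the model $w_K$ held by SCFL at any time $T\ge T_1$ satisfies*

$$F(w_K)-F^*\le\frac{164\,\|w^*\|^2}{S^2}\qquad\text{if }\mu=0,\tag{6}$$

$$F(w_K)-F^*\le2e^{-\sqrt\mu S/2}\,\big(F(0)-F^*\big)\qquad\text{if }\mu>0.\tag{7}$$

*Proof:* We substitute the true gradients into Lemma 1 and apply the inequality

$$f_i(v)\ge f_i(w)+\langle\nabla f_i(w),v-w\rangle+\frac{\|\nabla f_i(v)-\nabla f_i(w)\|^2}{2L_i},\tag{8}$$

which holds for every convex $L_i$-smooth function [21, Theorem 2.1.5]. The calculation is in Appendix B. □

If $\mu=0$ and all nodes answer simultaneously, then $S=K/\sqrt L$. Thus (6) recovers the accelerated rate $O(LR^2/K^2)$.

### B. Solution to (1)

For $1\le a\le b\le K$, define

$$J[a,b]\triangleq\min_\nu\ \sum_{i=1}^NL_i\sum_k\nu(I_{i,k})^3,\qquad J\triangleq J[1,K],\tag{9}$$

where $\nu$ ranges over probability measures on $\{T_a,\dots,T_b\}$. One may read $\nu$ as a plan for when to make progress. Each job is charged the cube of the progress made while it runs. The best plan depends on the future, but the next lemma shows that the online clock keeps up with it.

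*Lemma 2: Let $0\le c_a\le\dots\le c_b$, and put $c_m=0$ for $m<a$. If $\sum_iL_i(c_n-c_{\kappa_i(n)})^2\ge1$ for $a\le n\le b$, then $27J[a,b]\,c_b^2\ge1$. In particular, $S^{-2}\le27J$ when $\mu=0$.*

*Proof:* Let $\nu$ attain $J'\triangleq J[a,b]$. Let $U_{i,n}$ be the union of the job of node $i$ that contains event $n$ and the preceding job. Put $B_n=\sum_iL_i\nu(U_{i,n})^2$. Hölder's inequality gives

$$\sum_n\nu(T_n)B_n=\sum_iL_i\sum_{k\ge1}\nu(I_{i,k})\big(\nu(I_{i,k})+\nu(I_{i,k-1})\big)^2\le4J'.$$

Call event $n$ good if $B_n\le12J'$. The good events have mass at least $2/3$. Let $r_n$ be the mass of the good events up to $n$, divided by $\sqrt{12J'}$.

We show by induction that $r_n\le c_n$. This is immediate if $n<a$ or if $n$ is not good. Otherwise, all events in $(\kappa_i(n),n]$ lie in $U_{i,n}$, so $\sum_iL_i(r_n-r_{\kappa_i(n)})^2\le1$. If $r_n>c_n$, each difference in this sum would exceed $c_n-c_{\kappa_i(n)}\ge0$, which contradicts the hypothesis. Hence $c_b^2\ge r_b^2\ge1/(27J')$. □

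*Theorem 2: Fix $L_1,\dots,L_N$, $\mu$, response times satisfying Assumption 2, a budget $T\ge T_1$, and the cap on evaluations. Suppose that $\max_iL_i\le2L/3$, or restrict attention to single-step competitors. In every sufficiently large dimension, each competitor has losses satisfying Assumption 1 for which*

$$\|w^*\|\le R\quad\text{and}\quad\mathbb E\,[F(\hat w)-F^*]\ge10^{-5}JR^2\qquad\text{if }\mu=0,\tag{10}$$

$$F(0)-F^*\le\Delta\quad\text{and}\quad\mathbb E\,[F(\hat w)-F^*]\ge e^{-C(1+\sqrt\mu S)}\Delta\qquad\text{if }\mu>0.\tag{11}$$

*Here $C$ is a universal constant.*

*Proof:* We attach coordinates to the events. Each node couples only coordinates that belong to one of its jobs, so no scheme can discover them ahead of time. The minimax theorem then supplies coordinate weights for which the last, undiscovered coordinate is costly. The full argument is in Appendix C. □

Some restriction on a dominant node is necessary. If $N=1$, free local iterations solve the problem to any accuracy in one request.

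Theorems 1 and 2 and Lemma 2 give the main result.

*Corollary 1: Under the hypotheses of Theorem 2,*

$$10^{-5}JR^2\le\mathcal E\le\frac{164R^2}{S^2}\le4428\,JR^2\qquad\text{if }\mu=0,$$

$$e^{-C(1+\sqrt\mu S)}\Delta\le\mathcal E\le2e^{-\sqrt\mu S/2}\Delta\qquad\text{if }\mu>0.$$

*SCFL attains the upper bounds for all $T$ simultaneously, without knowing the response times.*

The constants do not depend on $N$, the $L_i$ or the pattern. We have not tried to optimize them.

### C. Control Algorithm of SCFL

**Algorithm 1** Procedure at the Parameter Server

**Input:** $L_1,\dots,L_N$ and $\mu$

1. Send $w_0=0$ to every node. Until all nodes have answered, reply to each answer with $w_0$.
2. At each event $n=1,2,\dots$:
   - Record the arriving gradients and update $\kappa_i(n)$.
   - Compute $s_n$ from (2), $z_n$ from (5), and $w_n$ from (3).
   - Send $w_n$ to the nodes that have just answered.
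3. When stopped, output the latest model.

**Algorithm 2** Procedure at Each Work Node $i$

On receiving a model $w$, return $\nabla f_i(w)$.

The second group of equations in (5) splits into one system of size at most $2\times2$ per node, with scalar coefficients. Eliminating these leaves a scalar multiple of $z_n$. Besides solving the scalar equation (2), an event therefore costs $O(Nd)$ operations. The server stores $O(N)$ vectors.

## V. Performance Analysis

We evaluate the convex bound analytically, with $\mu=0$ and $T>T_1$. We report no experiments.

### A. Setup

Let $K_i$ be the number of jobs of node $i$ that meet $[T_1,T]$. Let $c_i(t)$ be the length, within this interval, of the job running at time $t$. Then

$$\sum_i\frac{L_i}{K_i^2}\ \le\ J\ \le\ \frac1{(T-T_1)^3}\int_{T_1}^T\sum_iL_ic_i(t)^2\,dt.\tag{12}$$

The left inequality is Hölder's. For the right one, take the uniform measure on $[T_1,T]$ and move each time to the latest event not after it.

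Our baseline is the synchronous accelerated method. Its worst-case loss is of order $LR^2$ divided by the squared number of rounds [21].

### B. Results

*1) Constant Speeds:* If node $i$ always takes time $c_i$ and $T\ge2\max_ic_i$, then (12) gives

$$\frac{\sum_iL_ic_i^2}{T^2}\le J\le\frac{4\sum_iL_ic_i^2}{T^2}.$$

The effective duration of a round is a weighted root mean square of the $c_i$.

*2) Moving Stragglers:* Let $L_i=L/N$. Suppose that all jobs last at most $\sqrt N$, and that at any time at most one running job is longer than $1$. The slow node may change arbitrarily. Then $J\le2L/(T-T_1)^2$. A synchronous round can last $\sqrt N$, so the baseline can be worse by a factor of order $N$.

*3) Random Delays:* Suppose that the job lengths of node $i$ are independent copies of a positive variable $c_i$ with a finite third moment. By (12) and the strong law of large numbers, almost surely

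$$\limsup_{T\to\infty}T^2J\le\sum_iL_i\,\frac{\mathbb E[c_i^3]}{\mathbb E[c_i]}.$$

For exponential lengths with mean $1$, the right side is $6L$. The corresponding quantity for synchronous rounds is of order $L\ln^2N$.

*4) Outages:* A node that never answers after $T_1$ adds exactly $L_i$ to $J$. The timing of temporary outages also matters. Take two nodes with equal $L_i$, one silent during the first half of $[T_1,T]$ and the other during the second half. Then

$$J\ge\frac L2\min_{0\le p\le1}\big(p^3+(1-p)^3\big)=\frac L8,$$

however many gradients they deliver at other times. Average speeds therefore do not determine the optimal loss.

## VI. Conclusion and Future Work

For smooth convex losses with exact gradients and no data similarity, the recursion (2) determines the high-dimensional minimax loss for every pattern of response times. It does so up to a constant factor, and up to constants in the exponent under strong convexity. SCFL attains this loss online. Unless one node dominates the smoothness, free local iterations do not improve it beyond these constants.

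Our lower bound does not cover a small gradient divergence, where local iterations can help. The corresponding pattern-by-pattern questions for similar data, stochastic gradients and unknown smoothness constants are not settled here.

## Appendix A
## Proof of Lemma 1

*Step 1: A bound on the quadratic part.* Set all known gradients, including $g_0$, to zero. For node $i$, let $Q^{(i)}=\sum_jQ_j$ and $G_i=\sum_jW_jg_j$. Define $G_i'$ like $G_i$, with $W_q$ replaced by $W_q-\alpha_n$. We claim that

$$\max\{\|G_i\|,\|G_i'\|\}\le\chi(\sigma_{i,n})\sqrt{M_nL_iQ^{(i)}}.\tag{13}$$

Let $\mu=0$, and put $\gamma_j=s_{n_j}^{3/2}\|g_j\|$. Since $s_{n_j}^{3/2}\le\sqrt2\,(A_{n_{j-1}}^{1/2}+\theta_j^{1/2})$,

$$\gamma_j\le\sqrt2\left(\gamma_{j-1}+A_{n_{j-1}}^{1/2}\|g_j-g_{j-1}\|+\theta_j^{1/2}\|g_j\|\right)\le\sqrt2\,\gamma_{j-1}+\sqrt{12L_iQ_j}.$$

At most two gradients are missing, so $\gamma_j\le6\sqrt{L_iQ^{(i)}}$. Moreover, $W_j\le3s_{n_j}^2(s_{n_j}-s_{n_{j-1}})$. Summing over the missing indices gives

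$$\sum_jW_j\|g_j\|\le18\,\sigma_{i,n}\sqrt{s_nL_iQ^{(i)}},$$

which proves (13).

Let $\mu>0$, and write $\kappa=\kappa_i(n)$. Summation by parts gives $G_i=\sum_j(A_n-A_{n_{j-1}})(g_j-g_{j-1})$, with at most two nonzero terms. The same formula holds for $G_i'$ with $A_{n-1}$ in place of $A_n$. Both norms are therefore at most $2(A_n-A_\kappa)\sqrt{L_iQ^{(i)}/A_\kappa}$. This equals the right side of (13).

Let $Q$, $G$ and $G'$ be the sums over the nodes. The Cauchy–Schwarz inequality and (2) yield

$$\|G\|^2\le M_nQ,\qquad\|G'\|^2\le M_nQ.\tag{14}$$

The form $Q$ is positive definite in the missing gradients. This follows from the bound on $\gamma_j$ if $\mu=0$, and from $A_m>0$ if $\mu>0$.

*Step 2: Solvability and concavity.* A solution of the homogeneous version of (5) satisfies $M_nz_n=-G$ and $2Q=-\langle G',z_n\rangle$. By (14), $2Q\le Q$, so the solution is zero. Hence the square system (5) is uniquely solvable.

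Now fix $z_n$ at its solution value. The quadratic part of $\Phi_n$ is $-\langle G,x\rangle-Q-\frac{M_n}2\|x\|^2$, which is nonpositive by (14). So $\Phi_n$ is concave. By (5), it has a maximizer $(x,g)$ with $x=z_n$.

*Step 3: The maximum does not increase.* From this maximizer, we construct an argument of $\Phi_{n-1}$ with the same $x$. If $n-1$ is a mark of node $i$, discard its variable $g_q$. Otherwise, use $g_q$ as its missing gradient at the mark $n-1$. This is admissible, because every gradient known at event $n-1$ is still known at event $n$.

Compare the two potentials at these arguments. The new linear terms $\alpha_n\langle g_q,z_n-x\rangle$ vanish. Each node either gains a penalty $Q_q\ge0$ or has a larger or equal $\theta_q$. The remaining change is $\frac12(\mu\alpha_n-M_n+M_{n-1})\|x\|^2\le0$. Therefore

$$\max\Phi_n\le\max\Phi_{n-1}\le\dots\le\max\Phi_0=0.\qquad\square$$

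## Appendix B
## Proof of Theorem 1

Take $n=K$, and give every $g_j$ its true value. Apply (8) at $w=w_{n_j}$ twice: with $v=w_{n_{j-1}}$ and weight $A_{n_{j-1}}$, and with $v=x$ and weight $W_j$. We have $W_j\ge\theta_j$ and

$$\|g_j-\nabla f_i(x)\|^2\ge\tfrac12\|g_j-g_0\|^2-L_i^2\|x\|^2 .$$

Since $X_j=A_{n_j}w_{n_j}-A_{n_{j-1}}w_{n_{j-1}}$, it follows that

$$A_{n_j}f_i(w_{n_j})-A_{n_{j-1}}f_i(w_{n_{j-1}})-W_jf_i(x)\le\langle g_j,X_j-W_jx\rangle-Q_j+\frac{L_i\theta_j}2\|x\|^2 .$$

Sum over $j$ and $i$. Jensen's inequality gives $A_K\|w_K\|^2\le\sum_m\alpha_m\|z_m\|^2$. Together with Lemma 1, this yields

$$A_K\big(F(w_K)-F(x)\big)\le A_0\big(F(0)-F(x)\big)+\frac{\|x\|^2}2\Big(M_K-\mu(A_K-A_0)+\sum_iL_i\sum_j\theta_j\Big).\tag{15}$$

Take $x=w^*$. If $\mu>0$, the right side equals $F(0)-F^*+\frac\mu2\|w^*\|^2\le2(F(0)-F^*)$. This proves (7).

If $\mu=0$, write $\theta_j=3\int_{s_{n_{j-1}}}^{s_{n_j}}(s-s_{n_{j-1}})^2ds$. For $n_{j-1}<m\le n_j$ we have $\kappa_i(m)\le n_{j-1}$. Hence $s-s_{n_{j-1}}\le\sigma_{i,m}$ for $s\in[s_{m-1},s_m]$. By (2), $\sum_iL_i\sum_j\theta_j\le3S$. Since $A_0=0$, (15) gives

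$$S^3\big(F(w_K)-F^*\big)\le\tfrac{327}2S\|w^*\|^2,$$

which proves (6). □

## Appendix C
## Proof of Theorem 2

We first introduce a block structure and two lemmas.

If $\max_iL_i\le2L/3$, divide the nodes into types 1 and 2, each of total weight at least $L/3$. Here the weight of node $i$ is $L_i$. Such a division exists: either one node has weight in $[L/3,2L/3]$, or adding nodes one at a time reaches this range.

For single-step competitors, instead split every node into two halves of weight $L_i/2$, one of each type. We treat the halves as nodes and add their losses at the end. This changes neither $J$ nor the clock.

In both cases, name the types so that some node $i_0$ with $t_{i_0,1}=T_1$ has type 2.

Consider the path with *positions* $0,1,\dots,2K-1$. Put $\pi(n)=2n-1$ for $n\ge1$, and $\pi(0)=0$. Whenever a job of node $i$ ends at $T_n$ with $n\le K$, the node cuts one edge. A node of type 1 cuts $(2n-3,2n-2)$, if this edge exists. A node of type 2 cuts $(2n-2,2n-1)$. The resulting intervals are the *blocks* of node $i$. They have two properties:

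- **(P1)** If events $n$ and $n'$ lie in one job of node $i$, then $\pi(n)$ and $\pi(n')$ lie in one of its blocks.
- **(P2)** Each edge is left uncut by nodes of total weight at least $L/3$.

For nonnegative weights $m_p$ and real numbers $x_p$ on the positions, define

$$\operatorname{var}_B(x;m)\triangleq\min_\xi\sum_{p\in B}m_p(x_p-\xi)^2,\qquad\mathcal D_m(x)\triangleq\sum_iL_i\sum_{B}\operatorname{var}_B(x;m).$$

The inner sum runs over the blocks of node $i$.

*Lemma 3: For $1\le a\le b\le K$, there is a positive probability vector $m$ on the positions $2a-2,\dots,2b-1$, with mass at least $1/4$ at each end, such that for all $x$*

$$\mathcal D_m(x)\ge\frac{J[a,b]}{960}\,(x_{2b-1}-x_{2a-2})^2 .$$

*Proof:* Let $B_i(p)$ be the block of node $i$ that contains $p$. Define

$$\Gamma\triangleq\min_{x,\xi}\ \max_{2a-2\le p\le2b-1}\ \sum_iL_i\big(x_p-\xi_{i,B_i(p)}\big)^2,$$

where all variables lie in $[0,1]$, $x_{2a-2}=0$ and $x_{2b-1}=1$.

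For a continuous convex–concave function on a product of compact convex sets, the minimum and maximum can be exchanged [25]. So some probability vector $m^*$ satisfies $\mathcal D_{m^*}(x)\ge\Gamma$ for all such $x$. Clipping to $[0,1]$ does not increase $\mathcal D_{m^*}$. After shifting and scaling, we obtain $\mathcal D_{m^*}(x)\ge\Gamma(x_{2b-1}-x_{2a-2})^2$ for all real $x$.

Let $m$ be the average of $m^*$, the uniform vector, and the two point masses at the ends. It remains to show that $J[a,b]\le240\Gamma$.

Let $(x,\xi)$ attain $\Gamma$. By (P2) and the triangle inequality, $|x_{p+1}-x_p|\le2\sqrt{3\Gamma/L}$ on every edge. For $\lambda\in(0,1)$, take the first edge with $x_p\le\lambda<x_{p+1}$. Its odd endpoint is $\pi(n)$ for an event $n=n(\lambda)\in[a,b]$. Another triangle inequality gives

$$\sum_iL_i\big(\lambda-\xi_{i,B_i(\pi(n(\lambda)))}\big)^2\le(1+2\sqrt3)^2\Gamma\le20\Gamma.\tag{16}$$

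Let $\nu$ be the law of $T_{n(\lambda)}$ for uniform $\lambda$. The set of $\lambda$ with $T_{n(\lambda)}\in I_{i,k}$ has measure $\nu(I_{i,k})$. By (P1), the value of $\xi$ for node $i$ in (16) is constant on this set. The integral of $(\lambda-\xi)^2$ over any set of measure $\ell$ is at least $\ell^3/12$. Integrating (16) therefore gives $J[a,b]/12\le20\Gamma$. □

*Lemma 4: For each node $i$ and each of its blocks $B$, let $P_{i,B}$ be a symmetric matrix supported on $B\times B$, with $0\preceq P_{i,B}\preceq I$. Let $\gamma>0$, and suppose that*

$$F^0(y)\triangleq\frac14\sum_iL_i\sum_B\|P_{i,B}\,y\|^2+\frac\mu2\|y\|^2-\gamma y_0$$

*is strictly convex on $\mathbb R^{2K}$, with minimizer $y^*$. Put $E\triangleq\min\{F^0(y):y_{2K-1}=0\}-F^0(y^*)$. For all sufficiently large $d$, each competitor in Theorem 2 has losses satisfying Assumption 1 with*

$$\|w^*\|\le2\|y^*\|,\qquad F(0)-F^*\le-2F^0(y^*),\qquad\mathbb E\,[F(\hat w)-F^*]\ge E/2 .$$

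*Proof:* We may assume $E>0$. Let $V$ be a uniformly random $d\times2K$ matrix with orthonormal columns $v_0,\dots,v_{2K-1}$. For a small $\zeta>0$, put $r(w)=\sqrt{1+\|w\|^2}$ and

$$h_{i,B}(w)=\big(\|P_{i,B}V^{\top}w\|-\zeta r(w)\big)_+^2+2\zeta\|w\|^2,\tag{17}$$

$$f_i(w)=\frac{L_i}4\sum_Bh_{i,B}(w)-\gamma\,\mathbf 1_{\{i=i_0\}}\langle v_0,w\rangle .$$

*The losses are admissible.* The gradient of $h_{i,B}$ is locally Lipschitz. Write $\rho=\|P_{i,B}V^\top w\|$ and $\psi=\rho-\zeta r$. Where $\psi>0$, the Hessian of $h_{i,B}$ is

$$2\nabla\psi\nabla\psi^\top+2\psi\,(\nabla^2\rho-\zeta\nabla^2r)+4\zeta I .$$

Almost everywhere else it is $4\zeta I$. We have $\|\nabla\rho\|,\|\nabla r\|\le1$ and $\psi\le\rho\le r$, as well as

$$0\preceq\nabla^2r\preceq I/r,\qquad\nabla\rho\nabla\rho^\top+\rho\nabla^2\rho=VP_{i,B}^2V^\top .$$

So the Hessian lies between $2\zeta I$ and $2VP_{i,B}^2V^\top+10\zeta I$. The blocks of a node are disjoint. Hence $f_i$ is convex and $L_i$-smooth if $\zeta\le1/(10K)$, and $F$ is $(\zeta L/2)$-strongly convex.

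Also, $\rho^2-2\zeta\le h_{i,B}\le\rho^2+2\zeta\|w\|^2$. Thus, uniformly in $d$,

$$F(w)\ge F^0(V^\top w)-O(\zeta),\qquad F^*\le F^0(y^*)+O(\zeta).\tag{18}$$

By reflection symmetry, the unique minimizer $w^*$ lies in the range of $V$. By (18), $V^\top w^*\to y^*$ as $\zeta\to0$. Since $F(0)=0$, the first two claims hold for small $\zeta$.

*The last coordinate stays hidden.* Assign a *reach* $c$ to every job that ends by time $T$. If the job ends before $T_1$, let $c=-1$. If it ends at $T_n$, let $c=2n-3$ for type 1 and $c=2n-2$ for type 2. No block of the node contains both $c$ and $c+1$.

In the *truncated run*, a request sent during such a job is served with the first term of (17) deleted for all blocks beyond $c$. The truncated loss involves only $v_0,\dots,v_c$. This includes the linear term, because every such job of $i_0$ has $c\ge0$. Since $\phi_i$ is nondecreasing, a request returns no earlier than the end of the job during which it was sent. Requests sent during later jobs can therefore be ignored.

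Fix the competitor's random seed. Induction over the events gives two facts about the truncated run:

- Before $T_{n+1}$, the server's information depends only on the $v_p$ with $p\le2n-2$.
- Every point evaluated for a job of reach $c$ depends only on the $v_p$ with $p\le c$.

Indeed, if the job ends at $T_n$, its requests involve only $p\le2n-4$, the node's own evaluations involve only $p\le c$, and $c\le2n-2$. For split nodes, the second fact holds for both halves because the server names the points. The output depends only on the $v_p$ with $p\le2K-2$.

Condition on the columns on which such a point $w$ may depend. Each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-2K$. So $\mathbb E\langle v_p,w\rangle^2\le\|w\|^2/(d-2K)$.

Fix $\zeta'\in(0,\zeta]$. The numbers of jobs and evaluations do not depend on $d$. By Markov's inequality and a union bound, the following holds with probability at least $2/3$ for large $d$: every evaluated point $w$, and the output, has a component of norm at most $\zeta'\|w\|$ along its remaining columns. On this event, every deleted term vanishes near the evaluated point. The true and truncated runs then coincide, and $|\langle v_{2K-1},\hat w\rangle|\le\zeta'\|\hat w\|$.

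If $F(\hat w)-F^*\le E$, strong convexity bounds $\|\hat w\|$ independently of $d$. Choosing first $\zeta$ and then $\zeta'$ small, we get $F(\hat w)-F^*\ge3E/4$ on the event above, by (18). The expected excess loss is thus at least $E/2$ on average over $V$, and hence for some $V$. □

We can now prove the two parts of Theorem 2.

*Proof of (10):* Take $m$ from Lemma 3 with $[a,b]=[1,K]$, and write $y_p=\sqrt{m_p}\,x_p$. Define $P_{i,B}$ by

$$\|P_{i,B}\,y\|^2=\tfrac12\operatorname{var}_B(x;m)+\tfrac12\mathbf 1_{\{0\in B\}}\,y_0^2 .$$

This form is at most $\sum_{p\in B}y_p^2$, as required. With $\gamma=LR\sqrt{m_0}/8$, the function $F^0$ equals, up to an additive constant,

$$\tfrac18\big[Lm_0(x_0-R/2)^2+\mathcal D_m(x)\big].$$

It is strictly convex by (P2). Its minimizer is $x\equiv R/2$, so $\|y^*\|=R/2$. Using $m_0\ge1/4$ and $J\le L$, we obtain

$$E\ge\frac18\min_{x_0}\Big[\frac J4\Big(x_0-\frac R2\Big)^2+\frac J{960}x_0^2\Big]=\frac{JR^2}{32\cdot964}.$$

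Lemma 4 now gives (10). □

*Proof of (11):* Dividing the losses by $\mu$ multiplies the clock by $\sqrt\mu$, so we may assume $\mu=1$. Put $\varepsilon=10^{-4}$. Let $\Lambda_n(u)$ be the total weight of the nodes with $\sigma_{i,n}\ge u$. Call event $n$ *stalled* if $\Lambda_n(u)\ge e^{-u}/8$ for some $u\ge\varepsilon$.

We cover the path by consecutive pieces of two kinds.

- A *segment* is a range of positions with a vector $m$ from Lemma 3, for which $J[a,b]/960\ge16$.
- A *link* is a pair of positions $p<p'$ with mass $1/2$ at each. Its weight $\Lambda$ is the total weight of the nodes that have both positions in one block. Thus $\mathcal D_m(x)=\frac\Lambda4(x_{p'}-x_p)^2$.

Start at $b=K$, and work backward until $b=0$.

*Case 1: Event $b$ is not stalled.* At an event $n$ that is not stalled, the nodes with $\sigma_{i,n}\ge\varepsilon$ contribute at most

$$\frac18\int_0^\infty(\chi^2)'(u)\,e^{-u}\,du=\frac18\int_0^\infty4\sinh(u/2)\,e^{-u}\,du=\frac13$$

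to (2). Hence the nodes with $\sigma_{i,n}<\varepsilon$ satisfy $\sum L_i\sigma_{i,n}^2\ge1/4$. In particular, $L\ge1/(4\varepsilon^2)$.

Let $a\ge1$ be minimal such that no event in $[a,b]$ is stalled and $s_b-s_a\le\varepsilon$. The numbers $c_n=2(s_n-s_a+\varepsilon)$ for $a\le n\le b$ satisfy the hypothesis of Lemma 2. Indeed, $c_n-c_{\kappa_i(n)}\ge2\sigma_{i,n}$ whenever $\sigma_{i,n}<\varepsilon$. So $J[a,b]\ge1/(432\varepsilon^2)$, and the positions $2a-2,\dots,\pi(b)$ form a segment.

If $a\ge2$, add the edge from $\pi(a-1)$ to $2a-2$ as a link. Its weight is at least $L/3\ge1$. Continue from event $a-1$.

*Case 2: Event $b$ is stalled, with witness $u$.* Consider the nodes with $\sigma_{i,b}\ge u$. Let $a$ be the largest $\kappa_i(b)$ among them, so that $s_b-s_a\ge u$. For each such node, let $r_i$ be the first event in its job that contains event $b$. Let $r\in[a+1,b]$ be a weighted median of the numbers $\max\{r_i,a+1\}$.

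Nodes of weight at least $\Lambda_b(u)/2$ have events $r,\dots,b$ in one job. If $r\ge a+2$, nodes of weight at least $\Lambda_b(u)/2$ have events $\max\{a,1\},\dots,r-1$ in one job. By (P1), each of these two ranges is crossed by at most one link. At most three single edges remain between $\pi(a)$ and $\pi(b)$, and (P2) applies to them.

So at most five links join $\pi(a)$ to $\pi(b)$, each of weight at least $\Lambda_b(u)/3\ge e^{-u}/24$. Continue from event $a$.

*Counting the pieces.* A step of Case 2 lowers the clock by at least $u\ge\varepsilon$. A step of Case 1 lowers it by more than $\varepsilon$, is followed by Case 2, or is the last step. We thus obtain $H=O(1+S)$ pieces, with endpoints $0=p_0<\dots<p_H=2K-1$ and probability vectors $m^1,\dots,m^H$. The witnesses $u$ sum to at most $S$.

*The instance.* Put $m=\sum_h2^{-h}m^h$ and $y_p=\sqrt{m_p}\,x_p$. Define

$$\|P_{i,B}\,y\|^2=\sum_h2^{-h}\operatorname{var}_B(x;m^h)\le\sum_{p\in B}y_p^2 .$$

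Positions of zero mass enter $F^0$ only through the regularizer and vanish at $y^*$. On the other positions, the quadratic part of $F^0$ is $Z_1$, where

$$Z_h(x)\triangleq\sum_{l=h}^H2^{-l}\Big(\frac14\mathcal D_{m^l}(x)+\frac12\sum_pm^l_px_p^2\Big).$$

Let $x^*$ correspond to $y^*$, and put $\xi_h=x^*_{p_h}$. Consecutive pieces share only an endpoint. So $x^*$ minimizes $Z_h$ subject to $x_{p_{h-1}}=\xi_{h-1}$. Comparison with a constant vector shows that this minimum has the form $2^{-h}\eta_h\xi_{h-1}^2$, with $\eta_h\in[0,1]$. Set $\eta_{H+1}=0$.

If piece $h$ is a segment, then $4(\xi_h-\xi_{h-1})^2\le\xi_{h-1}^2$, and so $|\xi_h|\ge|\xi_{h-1}|/2$. If it is a link of weight $\Lambda$, then $\xi_h$ minimizes

$$\frac\Lambda{16}(\xi-\xi_{h-1})^2+\Big(\frac14+\frac{\eta_{h+1}}2\Big)\xi^2,$$

and so $|\xi_h|\ge\frac{\Lambda}{\Lambda+12}|\xi_{h-1}|$. Multiplying over all pieces gives $|\xi_H|\ge e^{-O(1+S)}|\xi_0|$.

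Finally, $-F^0(y^*)=Z_1(x^*)\le\xi_0^2/2$. By strong convexity,

$$E\ge\tfrac12(y^*_{2K-1})^2\ge2^{-H-3}\xi_H^2\ge e^{-O(1+S)}\big(-F^0(y^*)\big).$$

Choose $\gamma$ so that $-F^0(y^*)=\Delta/2$, and apply Lemma 4. □
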